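# The Price of Omniprediction When Every Proper Loss Is Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well predictors fit to individual losses can be ensembled into one predictor that serves them all. Suppose that the outcome takes $K$ values and that, for each bounded proper loss, we hold a predictor whose risk is within $\epsilon$ of the Bayes risk. For $K=2$, Gibbs and Tibshirani showed that $n$ samples suffice to merge such predictors at an additive cost of $\tilde O(n^{-1/2})$, and they left the multiclass case open. We show that for every fixed $K\ge3$ the best possible omniprediction error is
$$\epsilon+\sqrt{\epsilon}\,n^{-1/(K-1)},$$
up to one factor of $\log(1/\epsilon)$. For $K\ge4$ the second term is exact up to constants. The lower bound allows labeled data and randomized predictions, while the upper bound uses neither. In particular, learning each loss at rate $n^{-1/2}$ guarantees omniprediction at that rate, up to logarithms, if and only if $K\le5$. We also determine the price of binary ensembling at fast rates. If $\epsilon=n^{-a}$ with $1/2<a<1$, the optimal error is of order $\epsilon\log n/\log\log n$.

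## 1 Introduction

A fitted model is usually tied to the loss that was used to train it. Once its forecasts are published, however, they are read by users with many different costs. Ideally, one forecast would serve each user about as well as a model built for that user alone. This goal is known as omniprediction (Gopalan et al., 2022). A user who acts optimally on a reported probability vector incurs a proper loss, so the task is to perform well under all proper losses at once.

Gibbs and Tibshirani (2025) approach this task in two steps. They first fit a separate base predictor to each of a collection of losses, and then ensemble the results. For binary outcomes the second step adds only $\tilde O(n^{-1/2})$ to the error and returns an unrandomized predictor. Their argument writes every proper loss as a mixture over a one-parameter family. No such finite-dimensional family exists for three or more classes (Kleinberg et al., 2023), and they ask what can be achieved there.

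In this article we determine how far the second step can be taken when the first step succeeds. Let $Y\in\{1,\dots,K\}$, and let $p^*(X)$ be the vector of conditional class probabilities. Write $\mathcal L_K$ for the set of all proper losses with values in $[0,1]$, with no continuity requirement. The excess risk and the omniprediction error of a predictor $f$ are
$$\mathcal E_\ell(f)=\mathbb E[\ell(f(X),Y)]-\mathbb E[\ell(p^*(X),Y)],\qquad \mathrm{OE}(f)=\sup_{\ell\in\mathcal L_K}\mathcal E_\ell(f).$$
We call a collection of base predictors $(f_\ell)_{\ell\in\mathcal L_K}$ *$\epsilon$-accurate* if $\mathcal E_\ell(f_\ell)\le\epsilon$ for every $\ell$. This corresponds to the first-step guarantee of Gibbs and Tibshirani when the comparator class contains $p^*$. Our object of study is the minimax ensembling error
$$R_K(n,\epsilon)=\sup_{\mathcal X,\,(f_\ell)}\ \inf_{\hat p}\ \sup_{P:\ (f_\ell)\text{ is }\epsilon\text{-accurate}}\ \mathbb E[\mathrm{OE}(\hat p)].$$
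Here $\hat p$ may depend on all of the base predictors and on $n$ labeled samples from $P$. It may also be randomized.

The closest earlier work falls into two groups. The first studies omniprediction against an arbitrary comparator class. For binary outcomes, near-optimal rates are attained by randomized predictors (Okoroafor et al., 2025) and by unrandomized ones (Gibbs and Tibshirani, 2025; Noarov and Roth, 2026). Hu et al. (2026) give multiclass algorithms. Rivkin et al. (2026) show that error $\epsilon$ over Lipschitz losses requires $\tilde\Theta(\epsilon^{-\max\{K-1,(K+2)/2\}})$ samples, and that no finite sample suffices for all proper losses once $K\ge3$. These results do not assume that each loss can be brought close to its Bayes risk. We find that this assumption removes the impossibility but leaves a polynomial price.

The second group studies when guarantees for separate tasks can be combined. The probing reduction of Langford and Zadrozny (2005) turns cost-sensitive binary classifiers into a probability estimate with small squared error. Wegel et al. (2025) use unlabeled data to learn trade-offs between separately learned tasks with Bregman losses. In online forecasting without covariates, Frongillo et al. (2026) match the minimax regret of every proper loss at once, up to a factor $K\log T$. Our lower bound rules out a comparable guarantee for statistical models with covariates.

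The article proceeds as follows. Section 2 shows that the squared-loss predictor alone has omniprediction error $O(\sqrt\epsilon)$. Section 3 gives our main construction, which proves that for $K\ge3$,
$$R_K(n,\epsilon)\ge c_K\left(\epsilon+\sqrt\epsilon\,n^{-1/(K-1)}\right).$$
Sections 4 and 5 give a method that matches this bound up to a logarithm using only unlabeled data. For example, when $\epsilon=n^{-1/2}$ the optimal error is $\tilde\Theta(n^{-1/2})$ for $K\le5$ and $\Theta(n^{-1/4-1/(K-1)})$ for $K\ge6$. Section 5 also treats binary outcomes, where the price is much smaller but still unbounded. Most proofs are in the appendix.

**Notation:** Throughout, $n\ge1$, $0<\epsilon\le1/2$ and $d=K-1$. The simplex in $\mathbb R^K$ is $\Delta_K$, and its vertices are $e_1,\dots,e_K$. Constants $c_K,C_K>0$ depend only on $K$ and may change between lines. Losses and predictors are measurable, and minimizers are selected measurably. For a convex function $h$, we denote its second difference by
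$$\delta_vh(z)=h(z+v)+h(z-v)-2h(z)\ge0.$$

## 2 Comparison to a single base predictor

We begin with the standard convex description of a proper loss. Let $u_\ell(q)=(1-\ell(q,y))_{y=1}^K$, and let $A_\ell\subseteq[0,1]^K$ be the closed convex hull of these vectors. Its support function,
$$h_\ell(v)=\max_{u\in A_\ell}\langle u,v\rangle,\qquad v\in\mathbb R^K,$$
is convex and 1-Lipschitz for $\|\cdot\|_1$. Propriety says that $u_\ell(q)$ attains this maximum at $v=q$, so it is a subgradient of $h_\ell$ at $q$. The regret from reporting $q$ when the truth is $p$ is
$$D_\ell(p,q)=h_\ell(p)-h_\ell(q)-\langle u_\ell(q),p-q\rangle,$$
and $\mathcal E_\ell(f)=\mathbb E[D_\ell(p^*(X),f(X))]$. Adding $D_\ell(q,p)\ge0$ gives
$$D_\ell(p,q)\le\langle u_\ell(p)-u_\ell(q),p-q\rangle\le\|p-q\|_1.\tag{2.1}$$

Let $f_{\rm sq}$ be the base predictor for the squared loss $\frac12\|q-e_y\|_2^2$, whose regret is $\frac12\|p-q\|_2^2$. If the base predictors are $\epsilon$-accurate, then
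$$\mathbb E\|p^*(X)-f_{\rm sq}(X)\|_1^2\le2K\epsilon.\tag{2.2}$$
By (2.1), $\mathrm{OE}(f_{\rm sq})\le\sqrt{2K\epsilon}$. The same quadratic gap separates the two sides of Proposition 1 of Gibbs and Tibshirani (2025), which compares omniprediction to $L_1$ estimation. The question is how much of this gap can be closed using the other base predictors and the data.

## 3 Lower bound for multiclass ensembling

### 3.1 Warm-up: a single segment

Fix $K\ge3$ and define
$$v_1=e_2-e_3,\qquad v_2=e_3-e_1,\qquad v_3=e_1-e_2,\qquad w_j=3e_j-(e_1+e_2+e_3).$$
Moving along $v_j$ leaves the probability of class $j$ unchanged, while moving along $w_j$ increases it. We have $\langle v_j,w_j\rangle=0$, $\|w_j\|_2^2=6$ and $\sum_jv_j=\sum_jw_j=0$.

Let the covariate itself be a point of the simplex. Suppose that $X$ is uniform on a segment with direction $v_j$, and that $p^*(X)=X+\eta w_j$ for a small $\eta>0$. The covariate thus understates one class, and the direction of the segment identifies which one.

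A forecaster who sees only one point $x$ does not know $j$. Since $\sum_jw_j=0$, any forecast $q$ has $\langle w_j,q-x\rangle\le0$ for some $j$. A user whose decision boundary runs parallel to the segment, halfway to the truth, then loses an amount of order $\eta$.

A forecaster who knows the loss can do much better by guessing the direction in which $h_\ell$ is flattest:
$$f_\ell(x)=x+\eta w_i,\qquad i\in\underset{k\in\{1,2,3\}}{\operatorname{argmin}}\ \delta_{9\eta v_k}h_\ell(x).\tag{3.1}$$

**Lemma 1.** *Suppose that $x+\eta w_k\in\Delta_K$ for $k=1,2,3$. Then for every $\ell\in\mathcal L_K$ and $j\in\{1,2,3\}$,*
$$D_\ell(x+\eta w_j,f_\ell(x))\le2\,\delta_{9\eta v_j}h_\ell(x).$$

*Proof.* Let $i$ be the index selected in (3.1). If $i=j$, the regret is zero. Otherwise, put $p=x+\eta w_j$ and $q=x+\eta w_i$. The subgradient inequality at $q$, evaluated at $2q-p$, gives $D_\ell(p,q)\le\delta_{p-q}h_\ell(q)$.

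Each $w_k$ is a difference of two of $v_1,v_2,v_3$, so it equals $\alpha v_i+\beta v_j$ with $|\alpha|+|\beta|\le3$. Hence $p$ and $2q-p$ lie in $x+\operatorname{conv}\{\pm9\eta v_i,\pm9\eta v_j\}$. By convexity (Lemma 6(b) in Appendix D), $\delta_{p-q}h_\ell(q)$ is at most twice the larger of $\delta_{9\eta v_i}h_\ell(x)$ and $\delta_{9\eta v_j}h_\ell(x)$. By the choice of $i$, the second is the larger. ∎

The regret is therefore controlled by the curvature of $h_\ell$ along the segment that carries $X$. A Lipschitz convex function has bounded total curvature along any line, so the average regret is $O(\eta^2)$. The base predictors achieve $\eta^2$ without data, while a single forecast must suffer $\eta$.

### 3.2 General case

Two training points reveal the direction of a segment. To withstand $n$ samples, we place at least $2n$ independent copies of the example in small cells of the simplex. Hiding independent information at many locations is a standard device, and it is also used by Rivkin et al. (2026). The additional requirement here is that no individual loss should benefit much from knowing the hidden information.

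Let $M$ be a positive integer with $M\sqrt{K\epsilon}\le2$, and set
$$s=\frac1{K^2M},\qquad r=\frac s{20},\qquad\eta=\frac{\sqrt\epsilon}{360K^{3/2}}.$$
The condition on $M$ is equivalent to $9\eta\le r$. For $c\in\{1,\dots,M\}^d$, define the center
$$z_c=\frac1K\mathbf 1+s\sum_{i=1}^dc_i(e_i-e_K).$$
Every coordinate of $z_c$ is at least $s$, and distinct centers are at Euclidean distance at least $s$. The covariate space is the disjoint union of the cells $\{x\in\Delta_K:\|x-z_c\|_1\le4r\}$.

A distribution in our family is specified by a direction $j_c\in\{1,2,3\}$ and an offset $t_c\in[-r,r]$ for each cell. Put $x_c=z_c+t_cv_{j_c+1}$, with the index read modulo 3. To generate $(X,Y)$, draw a cell $c$ and a number $t\in[-r,r]$ independently and uniformly, and set
$$X=x_c+tv_{j_c},\qquad p^*(X)=X+\eta w_{j_c}.\tag{3.2}$$
For $x$ in cell $c$, each $x+\eta w_k$ is within $L_1$ distance $5r$ of $z_c$, so it is a probability vector.

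Shorter segments make the bound from the warm-up worse in any one cell. However, a convex function cannot bend sharply in all cells at once, and the two effects cancel.

**Lemma 2.** *The base predictors (3.1) are $\epsilon$-accurate under every distribution of the form (3.2).*

On the other hand, one proper loss can place a decision boundary, with stakes of order $r$, beside every segment.

**Lemma 3.** *If $M^d\ge2n$, then for every possibly randomized $\hat p$ based on $n$ labeled samples, some distribution of the form (3.2) gives $\mathbb E[\mathrm{OE}(\hat p)]\ge3r\eta/32$.*

Taking $M$ of order $n^{1/d}$ yields our main lower bound.

**Theorem 1.** *For every $K\ge3$,*
$$R_K(n,\epsilon)\ge c_K\left(\epsilon+\sqrt\epsilon\,n^{-1/(K-1)}\right).$$

## 4 Reduction of omniprediction to finitely many convex constraints

To match Theorem 1 we need a substitute for the binary mixture representation. The sets $A_\ell$ admit a $\tau$-net of log-cardinality $O(\tau^{-d/2})$ (Bronshtein, 1976). A net alone is not enough, because regret depends on the slopes of $h_\ell$ and nearby convex functions can have very different slopes. Rivkin et al. (2026), who also use such covers at several scales, overcome this by randomizing the prediction. We instead smooth the loss.

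For a nonempty compact convex set $B\subseteq[0,1]^K$, let $\mu_B$ be the uniform distribution on $B$ within its affine hull. For $\tau>0$, define
$$H(v)=\tau\log\int e^{\langle u,v\rangle/\tau}\,d\mu_B(u),\qquad\ell_{B,\tau}(q,y)=\frac{1-H(q)-\langle\nabla H(q),e_y-q\rangle}2.$$
This log-Laplace transform also underlies the entropic barrier of Bubeck and Eldan (2015).

The function $H$ is convex, has gradient in $B$, and maps $\Delta_K$ into $[0,1]$. Thus $H(q)+\langle\nabla H(q),e_y-q\rangle$ lies between $-1$ and $H(e_y)\le1$, and $\ell_{B,\tau}\in\mathcal L_K$. We write $f_{B,\tau}$ for its base predictor. Its regret,
$$D_{B,\tau}(p,q)=\tfrac12\left(H(p)-H(q)-\langle\nabla H(q),p-q\rangle\right),$$
is continuous and convex in $p$.

**Lemma 4.** *Let $\ell\in\mathcal L_K$, let $B$ be within Hausdorff distance $\tau$ of $A_\ell$, and let $\lambda\ge1$. If $p,q,f\in\Delta_K$ satisfy*
$$\|p-q\|_1\le\frac2\lambda,\qquad\max\{D_{B,\tau}(p,f),D_{B,\tau}(q,f)\}\le\frac{\tau}{256\lambda^2},$$
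*then $D_\ell(p,q)\le(4K+18)\,\tau/\lambda$.*

A net of resolution $\tau$ can therefore certify regret at the finer scale $\tau/\lambda$. This explains the rate. When $f$ is the base prediction, the truth violates the second condition with probability $O(\lambda^2\epsilon/\tau)$, which costs $O(\lambda\epsilon)$ at that scale. Balancing $\lambda\epsilon$ with $\tau/\lambda$ gives $\sqrt{\epsilon\tau}$, and $n$ samples support a net with $\tau\approx n^{-2/d}$.

## 5 Near-optimal methods for ensembling

### 5.1 Method based on unlabeled data

The conditions that Lemma 4 places on a forecast can be checked without labels. We enforce them with multiplicative weights and an online-to-batch conversion (Freund and Schapire, 1997; Cesa-Bianchi et al., 2007), as in the two-player method of Gibbs and Tibshirani. Because the constraints are convex, the usual random choice of an iterate can be replaced by a centerpoint of the iterates (Theorem 5 in Appendix D).

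> **Algorithm 1: Ensembling from unlabeled data**
>
> **Data:** covariates $X_1,\dots,X_n$; finitely many costs $\varphi_k:\Delta_K\times\mathcal X\to[0,1]$; budgets $\alpha_k\ge0$; weights $\pi_k>0$ with $\sum_k\pi_k\le1$.
>
> 1. Set $\omega_{k,1}=\pi_k$ for all $k$.
> 2. For $t=1,\dots,n$, set
> $$q_t(x)\in\underset{q\in\Delta_K}{\operatorname{argmin}}\sum_k\omega_{k,t}\frac{1+\varphi_k(q,x)}{1+\alpha_k},\qquad\omega_{k,t+1}=\omega_{k,t}\frac{1+\varphi_k(q_t(X_t),X_t)}{1+\alpha_k}.$$
> 3. Return $\tilde p$, where $\tilde p(x)$ is a centerpoint of $q_1(x),\dots,q_n(x)$.

**Lemma 5.** *Suppose that each $\varphi_k(\cdot,x)$ has closed convex sublevel sets and that $\mathbb E[\varphi_k(p^*(X),X)]\le\alpha_k$. There is a random variable $W\ge0$, determined by the training data, such that $\mathbb E[W]\le1$ and, simultaneously for all $k$,*
$$\mathbb E_X[\varphi_k(\tilde p(X),X)]\le4K\left(\alpha_k+\frac{\log(1/\pi_k)+W}n\right).$$

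We now specify the costs for $K\ge3$. Let $J$ be the smallest positive integer with $2^{-J}\le\max\{\epsilon,n^{-2/d}\}$. For $0\le j\le J$, put
$$\tau_j=2^{-j},\qquad\lambda_j=\max\left\{1,\ \sqrt{\frac{\tau_j^{1-d/2}}{n\epsilon}}\right\}.$$
The sequence $\lambda_j$ is nondecreasing. For $1\le j\le J$, let $\mathcal B_j$ be a smallest $\tau_j$-net of the nonempty compact convex subsets of $[0,1]^K$. For $B\in\mathcal B_j$, define the closed convex set
$$S_{j,B}(x)=\left\{q\in\Delta_K:\ \|q-f_{\rm sq}(x)\|_1\le\frac1{\lambda_j},\quad D_{B,\tau_j}(q,f_{B,\tau_j}(x))\le\frac{\tau_j}{256\lambda_j^2}\right\}.$$
Run Algorithm 1 with
$$\varphi_{j,B}(q,x)=\mathbb 1\{q\notin S_{j,B}(x)\},\qquad\alpha_{j,B}=(2K+256)\frac{\lambda_j^2\epsilon}{\tau_j},\qquad\pi_{j,B}=\frac{2^{-j}}{|\mathcal B_j|}.$$
Finally, set $\hat p(x)=\tilde p(x)$ if $\|\tilde p(x)-f_{\rm sq}(x)\|_1\le1/\lambda_0$, and $\hat p(x)=f_{\rm sq}(x)$ otherwise.

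**Theorem 2.** *If the base predictors are $\epsilon$-accurate, this unrandomized predictor satisfies*
$$\mathbb E[\mathrm{OE}(\hat p)]\le\begin{cases}C_3\left(\epsilon+\sqrt{\epsilon/n}\right)\log(1/\epsilon),&K=3,\\[2pt] C_K\left(\epsilon\log(1/\epsilon)+\sqrt\epsilon\,n^{-1/(K-1)}\right),&K\ge4.\end{cases}$$

By Theorems 1 and 2, about $\epsilon^{-(K-1)/2}$ samples are necessary and sufficient to reach error $\tilde O(\epsilon)$. Labels improve the worst-case error by at most a logarithmic factor.

These results also describe statistical models that do not change with $n$. Call a set $\mathcal P$ of distributions *separately learnable at rate $n^{-a}$* if there are a constant $C$ and estimators $(\hat f_\ell)$ that are $Cn^{-a}$-accurate with probability at least $1-Cn^{-a}$, for every $n$ and every $P\in\mathcal P$.

**Corollary 1.** *Let $K\ge3$ and $a>0$. Every model that is separately learnable at rate $n^{-a}$ has minimax omniprediction error $\tilde O(n^{-a}+n^{-a/2-1/(K-1)})$. If $a>2/(K-1)$, some such model has minimax omniprediction error $\tilde\Omega(n^{-a/2-1/(K-1)})$.*

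### 5.2 Binary outcomes

For $K=2$, the methods of Gibbs and Tibshirani give error $O(\epsilon)+\tilde O(n^{-1/2})$. This leaves open what happens when the base predictors converge faster than $n^{-1/2}$. Let $\Lambda(t)=\log t/\log\log t$ for $t\ge16$, and let $\Lambda(t)=1$ otherwise.

**Theorem 3.** *There are universal constants $c,C>0$ such that*
$$c\,\epsilon\,\Lambda\!\left(\frac1{n\epsilon^2}\right)\le R_2(n,\epsilon)\le C\left(\epsilon+\frac{\log(1/\epsilon)}n\right)\Lambda\!\left(\frac1\epsilon\right).$$
*In particular, $R_2(n,n^{-a})=\Theta(n^{-a}\log n/\log\log n)$ for each fixed $a\in(1/2,1)$. The lower bound holds even if the distribution of $X$ is known. The upper bound is attained by an unrandomized predictor that uses no labels.*

The lower bound arranges decision thresholds in a tree and perturbs $p^*$ along a hidden path. A single forecast loses order $\epsilon$ at every level of the path, whereas the errors of each base predictor telescope. The upper bound resolves conflicts between base classifiers using a pilot estimate from Algorithm 1 and a sparse set of shared thresholds.

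## 6 Discussion

This article quantified the gap between learning each proper loss and learning one forecast for all of them. Accurate base predictors can be merged for any number of classes, including under discontinuous losses. However, merging is essentially free only once the sample size reaches about $\epsilon^{-(K-1)/2}$. As $K$ grows, the exponent in Corollary 1 approaches the one obtained by ignoring every base predictor except $f_{\rm sq}$.

Some gaps remain. Our bounds differ by a logarithmic factor in the term linear in $\epsilon$, and for $K=3$ also in the second term. We have not optimized the dependence on $K$. The multiclass method takes $\epsilon$ as an input and consults exponentially many base predictors, so its role is to show that Theorem 1 is tight. We do not know whether an efficient method attains the same rate.

## References

R. Barlow, A. Marshall, and F. Proschan. Properties of probability distributions with monotone hazard rate. *Annals of Mathematical Statistics*, 1963.

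E. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Mathematical Journal*, 1976.

S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

E. Cohen, E. Halperin, H. Kaplan, and U. Zwick. Reachability and distance queries via 2-hop labels. *SIAM Journal on Computing*, 2003.

Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.

R. Frongillo, H. Luo, N. Mehta, and J. Schneider. Near-optimal regret in U-calibration for every proper loss. arXiv:2612.25866, 2026.

I. Gibbs and R. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769, 2025.

P. Gopalan, A. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. *ITCS*, 2022.

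L. Hu, K. Tian, and C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577, 2026.

A. Kalai and S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 2006.

R. Kleinberg, R. Paes Leme, J. Schneider, and Y. Teng. U-calibration: forecasting for an unknown agent. *COLT*, 2023.

J. Langford and B. Zadrozny. Estimating class membership probabilities using classifier learners. *AISTATS*, 2005.

G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

P. Okoroafor, R. Kleinberg, and M. Kim. Near-optimal algorithms for omniprediction. *FOCS*, 2025.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.

R. Rado. A theorem on general measure. *Journal of the London Mathematical Society*, 1946.

J. Rivkin, P. Okoroafor, and M. Kim. The sample complexity of multi-class omniprediction. arXiv:2612.32399, 2026.

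M. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 1989.

T. Wegel, G. So, J. Park, and F. Yang. On the sample complexity of semi-supervised multi-objective learning. *NeurIPS*, 2025.

## A Proofs for Section 3

**Proof of Lemma 2.** Fix $\ell$, and write $h=h_\ell$ and $\xi=9\eta\le r$. Fix a cell $c$, and let $j=j_c$ and $g(t)=h(x_c+tv_j)$. Since $g$ is convex,
$$\begin{aligned}\int_{-r}^r\delta_\xi g(t)\,dt&=\int_{-r}^r\int_0^\xi\big(g'(t+u)-g'(t-u)\big)\,du\,dt\\&=\int_0^\xi\Big([g(r+u)-g(r-u)]-[g(-r+u)-g(-r-u)]\Big)du\\&\le\xi^2\big(g'(2r)-g'(-2r)\big),\end{aligned}$$
where $g'$ denotes any choice of subgradient. By Lemma 6(a) with $T=2$,
$$g'(2r)-g'(-2r)\le\frac{\delta_{4rv_j}h(x_c)}{2r}.$$

Write $a_i=s(e_i-e_K)$. Every vector with coordinate sum zero and $L_1$ norm at most $s$ lies in $\operatorname{conv}\{\pm a_1,\dots,\pm a_d\}$. This applies to $x_c\pm4rv_j-z_c$, whose norms are at most $10r$. Lemma 6(b) therefore gives
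$$\delta_{4rv_j}h(x_c)\le2\sum_{i=1}^d\delta_{a_i}h(z_c).$$
Combining these bounds with Lemma 1, the expected regret conditional on cell $c$ is at most
$$\frac1{2r}\int_{-r}^r2\,\delta_\xi g(t)\,dt\le\frac{\xi^2}{r^2}\sum_{i=1}^d\delta_{a_i}h(z_c).$$

For fixed $i$, the sum of $\delta_{a_i}h(z_c)$ over $c_i=1,\dots,M$ telescopes to a difference of two increments of $h$. It is thus at most $2\|a_i\|_1=4s$. Averaging over cells and using $1/M=K^2s$,
$$\mathcal E_\ell(f_\ell)\le\frac{81\eta^2}{r^2}\cdot4dK^2s^2\le360^2K^3\eta^2=\epsilon.\qquad∎$$

**Proof of Lemma 3.** We first attach a proper loss to each distribution. Consider a decision problem with actions $(c,\sigma)$, where $\sigma\in\{0,1\}$, and expected utilities
$$V_{c,\sigma}(p)=2\langle z_c,p\rangle-\|z_c\|_2^2+\sigma r\big(\langle w_{j_c},p-x_c\rangle-3\eta\big).$$
These functions are affine and take values in $[-2,2]$ on $\Delta_K$. Let $\mathsf a(q)$ be an action maximizing the utility at $q$, and set $\ell(q,y)=(2-V_{\mathsf a(q)}(e_y))/4$. Then $\ell\in\mathcal L_K$.

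Let $X$ lie on the segment in cell $c$, and put $p=p^*(X)$. Since $\langle w_{j_c},X-x_c\rangle=0$,
$$V_{c,1}(p)=V_{c,0}(p)+3r\eta.$$
For $c'\ne c$, let $\rho=\|p-z_{c'}\|_2$. We have $\|p-z_c\|_2\le5r$ and $\rho\ge15r$, so for either $\sigma$,
$$V_{c,0}(p)-V_{c',\sigma}(p)\ge\rho^2-25r^2-\sqrt6\,r(\rho+2r)>0.$$
Every action other than $(c,1)$ thus loses at least $3r\eta$ in utility. If $\langle w_{j_c},q-X\rangle\le0$, then $V_{c,1}(q)<V_{c,0}(q)$ and $(c,1)$ is not chosen. Hence
$$D_\ell(p^*(X),q)\ge\tfrac34r\eta\,\mathbb 1\{\langle w_{j_c},q-X\rangle\le0\}.\tag{A.1}$$

Now draw all the parameters $j_c,t_c$ independently and uniformly. With probability at least $1-n/M^d\ge1/2$, the cell $c$ of the test point contains no training point. Condition on this event, on $c$, on the training data, and on any randomness used by the predictor. The variables $j_c,t_c,t$ remain independent and uniform.

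Given $j_c=j$, the vector $X-z_c$ is uniform on the parallelogram $\{tv_j+t'v_{j+1}:|t|,|t'|\le r\}$. Because $v_{j+2}=-v_j-v_{j+1}$, each of the three parallelograms contains the hexagon $\operatorname{conv}\{\pm rv_1,\pm rv_2,\pm rv_3\}$, which fills $3/4$ of its area. So $X-z_c$ falls in the hexagon with probability $3/4$, and conditional on this, $j_c$ is uniform and independent of $X$.

Since $\sum_jw_j=0$, the indicator in (A.1) with $q=\hat p(X)$ then equals one with probability at least $1/3$. The omniprediction error, averaged over the prior, is at least
$$\tfrac12\cdot\tfrac34\cdot\tfrac13\cdot\tfrac34r\eta=\tfrac3{32}r\eta.\qquad∎$$

**Proof of Theorem 1.** We first show that
$$R_K(n,\epsilon)\ge R_2(n,\epsilon)\ge\epsilon/8.\tag{A.2}$$
For the first inequality, regard a binary problem as one in which only classes 1 and 2 occur. A loss in $\mathcal L_K$ restricts to a binary proper loss, so accurate base predictors carry over. Conversely, a binary proper loss $\ell$ lifts to the proper loss $(q,y)\mapsto\ell(q_1,\mathbb 1\{y=1\})$. The first coordinate of a $K$-class predictor is therefore a binary predictor with no larger error.

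For the second inequality, let $X$ be uniform on $2n$ points, with success probabilities $(1\pm\epsilon)/2$ given by independent random signs. By (2.1), the base predictors $f_\ell\equiv1/2$ are $\epsilon$-accurate. The test point is unseen with probability at least $1/2$, and any predictor then misclassifies its sign with probability $1/2$. Under half the 0-1 loss, such a mistake has regret $\epsilon/2$. This proves (A.2).

Now take $M=\lceil(2n)^{1/d}\rceil\le4n^{1/d}$. If $M\sqrt{K\epsilon}\le2$, Lemmas 2 and 3 give $R_K(n,\epsilon)\ge c_K\sqrt\epsilon\,n^{-1/d}$, and we combine this with (A.2). Otherwise $\sqrt\epsilon\,n^{-1/d}\le2\sqrt K\epsilon$, and (A.2) suffices by itself. ∎

## B Proofs for Section 4

**Proof of Lemma 4.** For $v\in\mathbb R^K$, let $\nu_v$ be the distribution with density proportional to $e^{\langle u,v\rangle/\tau}$ with respect to $\mu_B$. Its mean is $\nabla H(v)$. Let $h_B$ be the support function of $B$. We will use the following inequality of Kalai and Vempala (2006):
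$$h_B(v)\le\langle\nabla H(v),v\rangle+K\tau.\tag{B.1}$$
To verify it, let $u_0$ maximize $\langle u,v\rangle$ over $B$, and put $G(u)=\langle u_0-u,v\rangle/\tau$. With integrals taken in the affine hull of $B$, the quantity
$$\beta^{\dim B}\int_Be^{-\beta G}=\int_{u_0+\beta(B-u_0)}e^{-G}$$
is nondecreasing in $\beta>0$. Its logarithmic derivative at $\beta=1$ is $\dim B-\mathbb E_{\nu_v}[G]\ge0$, which gives (B.1).

*Step 1: extrapolating the smoothed loss.* Put $z=(p+q)/2$ and $v=(p-q)/2$. By assumption,
$$\delta_vH(z)=2D_{B,\tau}(p,f)+2D_{B,\tau}(q,f)-4D_{B,\tau}(z,f)\le\frac\tau{64\lambda^2}.$$
Let $U,U'$ be independent draws from $\nu_z$, and let $Z=\langle U-U',v\rangle/\tau$. For every $t$,
$$\delta_{tv}H(z)=\tau\log\mathbb E[e^{tZ}].$$
The variable $Z$ is symmetric, so taking $t=1$ gives
$$1+\tfrac12\mathbb E[Z^2]\le e^{1/(64\lambda^2)}\le1+\frac1{32\lambda^2}.$$
It is also a linear image of a log-concave random vector. Theorem 6 therefore gives
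$$\mathbb E[e^{4\lambda Z}]=\sum_{k\ge0}\frac{(4\lambda)^{2k}\,\mathbb E[Z^{2k}]}{(2k)!}\le\sum_{k\ge0}\left(8\lambda^2\,\mathbb E[Z^2]\right)^k\le2.$$
With $w=2\lambda v$, we conclude that $\delta_{2w}H(z)\le\tau$.

*Step 2: removing the smoothing.* By Lemma 6(a) with $T=2$,
$$\langle\nabla H(z+w)-\nabla H(z-w),w\rangle\le\tau.$$
Since $\nabla H$ takes values in $B$, (B.1) implies
$$h_B(z\pm w)\le h_B(z)\pm\langle\nabla H(z\pm w),w\rangle+K\tau.$$
Adding the two inequalities gives $\delta_wh_B(z)\le(2K+1)\tau$.

*Step 3: returning to $\ell$.* We have $|h_\ell(y)-h_B(y)|\le\tau\|y\|_1$ for all $y\in\mathbb R^K$. Since $\|z\|_1=1$ and $\|w\|_1\le2$, it follows that $\delta_wh_\ell(z)\le(2K+9)\tau$. Finally, (2.1) and Lemma 6(a) with $T=2\lambda$ yield
$$D_\ell(p,q)\le2\langle u_\ell(p)-u_\ell(q),v\rangle\le\frac{2\,\delta_wh_\ell(z)}{2\lambda-1}\le\frac{(4K+18)\tau}\lambda.\qquad∎$$

## C Proofs for Section 5

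### C.1 Proofs for Section 5.1

**Proof of Lemma 5.** Write $\varphi_{k,t}=\varphi_k(q_t(X_t),X_t)$, and let $m_{k,t}=\mathbb E_X[\varphi_k(q_t(X),X)]$ be its mean given $X_1,\dots,X_{t-1}$.

Comparing the minimizer $q_t(X_t)$ with $p^*(X_t)$ shows that $\sum_k\omega_{k,t}$ is a supermartingale. Thus $\Phi=\sum_k\omega_{k,n+1}$ has mean at most one. Since $1+u\ge2^u$ on $[0,1]$, for every $k$,
$$(\log2)\sum_t\varphi_{k,t}\le n\alpha_k+\log(\Phi/\pi_k).$$
Next, $2^{-u}\le1-u/2$ on $[0,1]$, so the conditional mean of $2^{-\varphi_{k,t}}$ is at most $e^{-m_{k,t}/2}$. Hence
$$\Psi=\sum_k\pi_k\prod_te^{m_{k,t}/2}\,2^{-\varphi_{k,t}}$$
also has mean at most one, and
$$\tfrac12\sum_tm_{k,t}\le(\log2)\sum_t\varphi_{k,t}+\log(\Psi/\pi_k).$$
Put $W=(\Phi+\Psi)/2$. Combining the two bounds and using $\log u\le u$,
$$\frac1n\sum_tm_{k,t}\le2\alpha_k+\frac{4(\log(1/\pi_k)+W)}n.$$

For each $x$, the set $\{q:\varphi_k(q,x)<\varphi_k(\tilde p(x),x)\}$ is convex and omits the centerpoint. By Theorem 5, it omits at least $n/K$ of the points $q_t(x)$. Therefore $\varphi_k(\tilde p(x),x)\le\frac Kn\sum_t\varphi_k(q_t(x),x)$. Integrating over $x$ completes the proof. ∎

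**Proof of Theorem 2.** By (2.2) and Markov's inequality,
$$\mathbb P(p^*(X)\notin S_{j,B}(X))\le2K\lambda_j^2\epsilon+256\lambda_j^2\epsilon/\tau_j\le\alpha_{j,B}.$$
So Lemma 5 applies. Its conclusion also holds for $\hat p$, because we only alter $\tilde p(x)$ when it belongs to none of the sets $S_{j,B}(x)$.

Theorem 4 gives $\log(1/\pi_{j,B})\le C_K\tau_j^{-d/2}$, and the definition of $\lambda_j$ gives $1/n\le\tau_j^{-d/2}/n\le\lambda_j^2\epsilon/\tau_j$. Hence, simultaneously for all $j$ and $B$,
$$\mathbb P_X\big(p^*(X)\notin S_{j,B}(X)\text{ or }\hat p(X)\notin S_{j,B}(X)\big)\le C_K(1+W)\frac{\lambda_j^2\epsilon}{\tau_j}.\tag{C.1}$$

Fix $\ell\in\mathcal L_K$, and choose $B_j\in\mathcal B_j$ within distance $\tau_j$ of $A_\ell$. Let $E_j$ be the event in (C.1) with $B=B_j$. Put
$$\beta_j=\tau_j/\lambda_j,\qquad D=D_\ell(p^*(X),\hat p(X)),\qquad\zeta=\|p^*(X)-f_{\rm sq}(X)\|_1.$$
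By (2.1), $D\le\zeta+1/\lambda_0$. Thus $D\le2\lambda_0\zeta^2$ if $\zeta>1/\lambda_0$, and $D\le2\beta_0$ otherwise. Outside $E_j$, Lemma 4 gives $D\le(4K+18)\beta_j$. Considering the first $j$, if any, for which $E_j$ occurs, we obtain
$$D\le2\lambda_0\zeta^2+(4K+18)\Big(\beta_J+\sum_{j=1}^J\beta_{j-1}\mathbb 1\{E_j\}\Big).$$

We have $\beta_{j-1}\le C_K\beta_j$. Moreover, either $\tau_J\le\epsilon$ or $\tau_J^{-d/2}\ge n$. In both cases $\tau_J\le\lambda_J^2\epsilon$, so $\beta_J\le\lambda_J\epsilon$. Taking expectations over $X$ with (2.2) and (C.1), and then the supremum over $\ell$,
$$\mathrm{OE}(\hat p)\le C_K(1+W)\,\epsilon\sum_{j=0}^J\lambda_j\le C_K(1+W)\Big((J+1)\epsilon+\sqrt{\frac\epsilon n}\sum_{j=0}^J2^{j(d-2)/4}\Big).$$
By construction, $J\le\lceil\log_2(1/\epsilon)\rceil$ and $2^J\le2n^{2/d}$. The last sum equals $J+1$ when $d=2$, and is at most $C_Kn^{1/2-1/d}$ when $d\ge3$. The result follows from $\mathbb E[W]\le1$. ∎

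**Proof of Corollary 1.** For the upper bound, fit the base predictors on half of the sample and apply Theorem 2 to the other half. The event that the base predictors are inaccurate contributes $O(n^{-a})$, since $\mathrm{OE}\le1$.

For the lower bound, let $\mathcal P_M$ be the family (3.2) with accuracy parameter $\epsilon_M=(M^d\log M)^{-a}$, and record $M$ as part of the covariate. Since $a>2/d$, we have $M\sqrt{K\epsilon_M}\le2$ for all sufficiently large $M$. Let $\mathcal P$ be the union of these families.

We check that $\mathcal P$ is separately learnable. The probability that some cell contains fewer than two training points is at most $M^d(n+1)e^{-(n-1)/M^d}$. This is $O(n^{-a})$ if $M^d\le n/(C\log n)$ for a large enough $C$. Two points in a cell almost surely determine $j_c$, so in this case we can output $p^*$ itself. If instead $M^d>n/(C\log n)$, then $\epsilon_M=O(n^{-a})$ and we use (3.1).

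Finally, Lemma 3 with $M=\lceil(2n)^{1/d}\rceil$ bounds the minimax error below by a constant times $n^{-a/2-1/d}(\log n)^{-a/2}$ for large $n$. ∎

### C.2 Proofs for Section 5.2

In this subsection $Y\in\{0,1\}$ and forecasts are numbers in $[0,1]$. The weighted 0-1 loss
$$\ell_\theta(q,y)=\theta\,\mathbb 1\{q>\theta,\ y=0\}+(1-\theta)\,\mathbb 1\{q\le\theta,\ y=1\}$$
has regret $(\theta-p)_+$ if $q>\theta$, and $(p-\theta)_+$ otherwise.

We use the mixture representation of Schervish (1989), in a form that permits jumps. For $\ell\in\mathcal L_2$, the function $\psi(q)=\ell(q,0)-\ell(q,1)\in[-1,1]$ is a subgradient of the negative Bayes risk. It is therefore nondecreasing, and $D_\ell(p,q)=\int_q^p(\psi(t)-\psi(q))\,dt$.

For $u\in[-1,1]$, let $\theta(u)$ be the left endpoint of the interval $\{\psi>u\}$, or 1 if this set is empty. By Fubini's theorem,
$$D_\ell(p,q)=\int_{-1}^1\Big((\theta(u)-p)_+\mathbb 1\{\psi(q)>u\}+(p-\theta(u))_+\mathbb 1\{\psi(q)\le u\}\Big)\,du.$$
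This has two consequences. First, if $\mu$ is the image of Lebesgue measure on $[-1,1]$ under $\theta(\cdot)$, then $\mu$ has mass 2 and
$$D_\ell(p,q)\le|p-q|\,\mu([p\wedge q,\,p\vee q]).\tag{C.2}$$
Second, let $\theta_i=(i-\frac12)/m$, and suppose that $f$ takes values in $\{0,\frac1m,\dots,1\}$. Then
$$\mathrm{OE}(f)\le2\max_{1\le i\le m}\mathcal E_{\ell_{\theta_i}}(f)+\frac1m.\tag{C.3}$$
Indeed, the integrand vanishes if $\{\psi>u\}$ is empty or all of $[0,1]$. Otherwise this set agrees on the grid with $\{q>\theta_i\}$ for some $i$ with $|\theta(u)-\theta_i|\le1/(2m)$.

**Proof of the lower bound in Theorem 3.** Let $Q=\min\{1/\epsilon,1/(n\epsilon^2)\}$. Since $1/(n\epsilon^2)\le1/\epsilon^2$, it suffices to prove the bound $c\,\epsilon\Lambda(Q)$. For $Q<16$, this follows from (A.2). Otherwise, let $T\ge1$ be the largest integer with $(16T)^T\le Q$, so that $T\ge c\Lambda(Q)$.

*The distributions.* Put $\gamma_t=(Q\epsilon/8)(8T)^{-t}$. For a node $v\in\{-1,1\}^t$ with $0\le t\le T$, define
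$$z_v=\frac12+2\sum_{k=1}^tv_k\gamma_k,\qquad I_v=(z_v-2\gamma_t,\ z_v+2\gamma_t).$$
The children of $v$ have intervals $(z_v-4\gamma_{t+1},z_v)$ and $(z_v,z_v+4\gamma_{t+1})$, where $4\gamma_{t+1}\le\gamma_t/2$. The intervals are thus nested along paths, disjoint at each depth, and contained in $(1/4,3/4)$.

Let $X$ equal each node of depth $t<T$ with probability $\epsilon/(7\gamma_t)$. These probabilities sum to $\frac8{7Q}\sum_{t<T}(16T)^t\le1$. Place the remaining mass on an extra point, at which $p^*$ and all base predictors equal $1/2$.

Under $P_0$, let $p^*(v)=z_v$ at every node. For a leaf $\sigma\in\{-1,1\}^T$, obtain $P_\sigma$ by changing this to $z_v+\sigma_{t+1}\gamma_t$ at the ancestor $v$ of $\sigma$ of each depth $t<T$.

*The base predictors.* Given $\ell$, let $\mu$ be as in (C.2). Set $f_\ell(v)=z_v\pm4\gamma_{t+1}$, with the sign pointing toward the child whose interval has larger $\mu$-mass. We bound its excess risk under $P_\sigma$.

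By (C.2), a node off the path to $\sigma$ contributes at most
$$\frac\epsilon{7\gamma_t}\cdot4\gamma_{t+1}\,\mu(I_v)=\frac{\epsilon}{14T}\mu(I_v).$$
Summing over the $T$ depths gives at most $\epsilon/7$.

Now let $v$ be on the path, with successor $v'$. The closed interval between $f_\ell(v)$ and $p^*(v)$ lies in $I_v$ and has length at most $3\gamma_t/2$. If $f_\ell(v)$ points toward $v'$, this interval avoids $I_{v'}$. If not, then $\mu(I_{v'})\le\mu(I_v\setminus I_{v'})$. In either case its mass is at most $2\mu(I_v\setminus I_{v'})$, so $v$ contributes at most $\frac{3\epsilon}7\mu(I_v\setminus I_{v'})$.

The sets $I_v\setminus I_{v'}$ are disjoint, so the path contributes at most $6\epsilon/7$. The base predictors are therefore $\epsilon$-accurate under every $P_\sigma$.

*The error of a single predictor.* Consider $\ell_\theta$ with $\theta=z_\sigma$. At the ancestor $v$ of depth $t$, regard the event $\hat p(v)>z_v$ as a guess that $\sigma_{t+1}=1$, and its complement as a guess that $\sigma_{t+1}=-1$. Since $\theta\in I_{v'}$, a wrong guess has regret at least $\gamma_t/2$. It thus contributes at least $\epsilon/14$ to the excess risk.

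If $\sigma$ is uniform and the training data come from $P_0$, each guess is wrong with probability $1/2$. Bounding Bernoulli divergences by chi-squared divergences,
$$\mathrm{KL}(P_\sigma\|P_0)\le\sum_{t<T}\frac\epsilon{7\gamma_t}\cdot\frac{16}3\gamma_t^2\le\epsilon\gamma_0\le\frac1{8n}.$$
By Pinsker's inequality, $P_\sigma^n$ and $P_0^n$ are within $1/4$ in total variation. With data from $P_\sigma$, each guess is therefore wrong with probability at least $1/4$ on average over $\sigma$. Hence $R_2(n,\epsilon)\ge T\epsilon/56$. ∎

**Proof of the upper bound in Theorem 3.** Let $m=\lceil1/\epsilon\rceil$ and $b_i(x)=\mathbb 1\{f_{\ell_{\theta_i}}(x)>\theta_i\}$. Define
$$\varphi_i(p,x)=\begin{cases}(\theta_i-p)_+,&b_i(x)=1,\\(p-\theta_i)_+,&b_i(x)=0.\end{cases}$$
This is convex in $p$, and $\mathbb E[\varphi_i(p^*(X),X)]\le\epsilon$. Algorithm 1 with $\alpha_i=\epsilon$ and $\pi_i=1/m$ gives a pilot estimate $\tilde p$ with
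$$\max_i\mathbb E_X[\varphi_i(\tilde p(X),X)]\le8\Big(\epsilon+\frac{\log m+W}n\Big).\tag{C.4}$$

Fix an integer $L\ge2$. In the spirit of hub labelings (Cohen et al., 2003), let $N_i$ be the set of $k\in\{1,\dots,m\}$ such that, for some integer $t\ge0$, $L^t$ divides $k$ and $|k-i|<2L^t$. Then $i\in N_i$ and $|N_i|\le4(1+\log_Lm)$.

Fix $x$, suppress it from the notation, and put
$$\Gamma_i(p)=2\sum_{k\in N_i}\varphi_k(p)+4L\,\varphi_i(\tilde p).$$
Call $i$ *low* if $\theta_i-p>\Gamma_i(p)$ for some $p\in[0,1]$. Call it *high* if $p-\theta_i>\Gamma_i(p)$ for some $p\in[0,1]$.

We claim that no low index $i$ and high index $i'$ satisfy $i\le i'$. Suppose otherwise, with witnesses $p$ and $p'$. Since $i\in N_i$ and $i'\in N_{i'}$, we must have $b_i=0$ and $b_{i'}=1$. In particular, $g=\theta_{i'}-\theta_i>0$ and $\varphi_i(\tilde p)+\varphi_{i'}(\tilde p)\ge g$. It follows that
$$(\theta_i-p)+(p'-\theta_{i'})>4Lg.$$
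Let $t$ be the smallest nonnegative integer with $L^t\ge i'-i$, so that $L^t/m\le Lg$.

Suppose first that $p'-\theta_{i'}>2Lg$, and let $k$ be the first multiple of $L^t$ that is at least $i'$. Then $\theta_k<\theta_{i'}+Lg<1$, so $k\le m$ and $k\in N_i\cap N_{i'}$. If $b_k=1$, then $\varphi_k(p)\ge\theta_i-p$. If $b_k=0$, then $2\varphi_k(p')\ge p'-\theta_{i'}$. Each case contradicts the choice of a witness. If instead $\theta_i-p>2Lg$, the symmetric argument applies to the last multiple of $L^t$ that is at most $i$. This proves the claim.

Set $\hat p(x)=i^*/m$, where $i^*$ is the largest high index, or 0 if there is none. An index $i\le i^*$ is not low and has $\hat p(x)>\theta_i$. An index $i>i^*$ is not high and has $\hat p(x)<\theta_i$. In both cases, $D_{\ell_{\theta_i}}(p,\hat p(x))\le\Gamma_i(p)$ for every $p$.

Taking $p=p^*(x)$ and applying (C.3) and (C.4),
$$\mathbb E[\mathrm{OE}(\hat p)]\le C\epsilon(1+\log_Lm)+CL\Big(\epsilon+\frac{\log m}n\Big).$$
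The choice $L=\max\{2,\lceil\sqrt{\log m}\rceil\}$ gives the result. ∎

## D Auxiliary results

This section collects two elementary facts about convex functions and the published results used above.

**Lemma 6.** *Let $h$ be a finite convex function on a Euclidean space.*

*(a) If $g_\pm$ are subgradients of $h$ at $z\pm v$ and $T>1$, then $\langle g_+-g_-,v\rangle\le\delta_{Tv}h(z)/(T-1)$.*

*(b) If $y+v$ and $y-v$ lie in $z+\operatorname{conv}\{\pm a_1,\dots,\pm a_k\}$, then $\delta_vh(y)\le2\max_i\delta_{a_i}h(z)$.*

*Proof.* For (a), add the inequalities $h(z\pm Tv)\ge h(z\pm v)\pm(T-1)\langle g_\pm,v\rangle$ and use $\delta_vh(z)\ge0$.

For (b), subtract a supporting affine function at $z$. This preserves second differences and makes $h\ge0$ with $h(z)=0$. Then $h(z\pm a_i)\le\delta_{a_i}h(z)$, so $h\le\max_i\delta_{a_i}h(z)$ on the convex hull. Finally, $\delta_vh(y)\le h(y+v)+h(y-v)$. ∎

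**Theorem 4** (Bronshtein, 1976). *For $K\ge2$ and $0<\tau\le1$, the nonempty compact convex subsets of $[0,1]^K$ have a $\tau$-net in Hausdorff distance of cardinality at most $\exp(C_K\tau^{-(K-1)/2})$.*

**Theorem 5** (Centerpoint theorem; Rado, 1946). *Given $n$ points, counted with multiplicity, in an affine space of dimension $K-1$, there is a point $z$ such that every closed halfspace containing $z$ contains at least $n/K$ of them.*

Consequently, a convex set that omits $z$ omits at least $n/K$ of the points. To see this, strictly separate $z$ from the convex hull of the points that lie in the set. In particular, $z$ lies in the convex hull of all the points.

**Theorem 6** (Prékopa, 1973; Barlow et al., 1963). *A linear image of a log-concave random vector is log-concave. If $Z$ is a symmetric log-concave real random variable, then $\mathbb E[Z^{2k}]\le(2k)!\,(\mathbb E[Z^2]/2)^k$ for every integer $k\ge1$.*
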